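# EFFICIENCY BOUNDS FOR HONEST INFERENCE UNDER CONCAVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression $y=x\beta_0+f^*(z)+\varepsilon$, with scalar $\beta_0$, $z\in[0,1]^q$ and Gaussian errors of known variance, concavity of $f^*$ does nothing for regular estimators of $\beta_0$. We determine what it does for honest confidence bounds, which must cover $\beta_0$ for every concave function, conditionally on the regressors. We assume that $x$ is bounded and not a function of $z$, that $z$ has a density bounded above and below, and that the true $f^*$ is subanalytic (for instance, a finite minimum of analytic functions). No smoothness of $E(x|z)$ is needed. The answer depends on the rank of the Hessian of $f^*$. Observations at which the rank is at most three contribute the information given by a projection onto the tangent cone. Those at which it is five or more contribute nothing at the $n^{-1/2}$ scale. We construct one procedure, honest in finite samples, that asymptotically matches at a prescribed power the best honest bound built with knowledge of $f^*$, whenever that bound converges at rate $n^{-1/2}$. If, in addition, rank four has probability zero, the underlying estimator is asymptotically normal and attains an explicit variance bound. For $q\le3$ this is the tangent cone bound, whose attainability Tripathi (1997) left open. For $q\ge5$, concavity can improve the rate of honest inference over what bounded second derivatives allow.

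## 1. Introduction

This paper asks how much a shape restriction on an unknown function is worth when the object of interest is a regression coefficient. Economic theory often tells us that a function is concave. It seldom tells us how smooth that function is, or how smoothly the regressors depend on one another.

Tripathi (1997, 2000) studied the question for regular estimators in the partially linear model. Building on van der Vaart (1989), he showed that their efficiency bound is determined by the linear span of the tangent cone, so that concavity leaves it unchanged. Projecting onto the cone itself gives a smaller variance, which no regular estimator achieves. He left open how to describe this projection and whether a non-regular estimator can attain the smaller variance.

Regularity cannot simply be dropped, since pretesting would then produce spurious gains. We replace it by the requirement that confidence statements be correct for every concave function. For subanalytic $f^*$, and under the conditions on the design in Assumption 2.1, we obtain the following results.

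Section 3 computes the resulting efficiency bound. Provided that the Hessian of $f^*$ has rank four with probability zero, it is the tangent cone bound restricted to the region where the rank is at most three. The projection splits into ordinary concave regressions, one on each flat face of the graph of $f^*$.

Section 4 constructs a procedure that attains the bound whenever it is finite, in every dimension and without knowledge of the faces or the ranks. When rank four occurs we have no formula for the bound, but the procedure still matches an oracle that knows $f^*$, at the power to which it is tuned.

Section 5 shows that the gain from concavity can be an arbitrarily large factor in the variance and, for $q\ge5$, a power of $n$ in the rate.

The closest earlier work is Armstrong and Kolesár (2018). They derive optimal honest bounds over convex classes when power is directed at a *specified* function or convex set of functions. Their bound for a single function is our oracle. Our contribution is to evaluate it and to attain it when the function is unknown. Rieder (2002) gives one-sided bounds over tangent cones of alternatives. His optimal tests use the base distribution, and their size can tend to one over a larger null hypothesis.

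Cai, Low and Xia (2013) and Kwon and Kwon (2020) construct adaptive honest intervals under shape restrictions for the value of a function at a point, with optimality up to constant factors or in rate. Ketz and McCloskey (2021) and Cox (2024) shorten intervals using inequalities on a finite dimensional nuisance parameter. Huang (2002) and Kuchibhotla, Patra and Sen (2023) attain the regular bound with shape restricted estimators. That $n^{-1/2}$ inference fails over smoothness classes in high dimension is known from Robins et al. (2009) and Armstrong and Kolesár (2021). To our knowledge, the role of the Hessian rank and the adaptive attainment of the exact bound are new.

We treat only a scalar coefficient and Gaussian errors of known variance. Coverage is uniform over all concave functions, whereas efficiency is asymptotic and pointwise in $f^*$. The proofs are in the appendices.

## 2. The Partially Linear Model

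Two examples show that Hessians of low rank arise naturally. In both, $z$ is a vector of $q$ input prices ranging over a box in the positive orthant, and observed unit cost is $x\beta_0+f^*(z)+\varepsilon$.

**Example 2.1.** A firm chooses among finitely many activities with unknown input vectors $a_k$. Then $f^*(z)=\min_k a_k\cdot z$, and the Hessian has rank zero almost everywhere. If instead cost depends on $k$ unknown linear price indices, the rank is at most $k$. □

**Example 2.2.** A Cobb–Douglas cost function with positive exponents is linear along rays and strictly concave across them. Its Hessian has rank $q-1$. □

**Notation 2.1.** Let $\Omega=[0,1]^q$, and let $\mathcal F$ be the cone of continuous concave functions on $\Omega$. We write $|\cdot|$ for the Euclidean norm, identify a function with its vector of sample values when convenient, and put $E[V;A]=E[V1_A]$. Fix $\alpha\in(0,1/2)$ and let $c_\alpha=\Phi^{-1}(1-\alpha)$. □

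The model is
$$Y_i=X_i\beta_0+f^*(Z_i)+\varepsilon_i,\qquad i=1,\dots,n,\qquad f^*\in\mathcal F .$$
Given the design $\mathcal D=(X_i,Z_i)_{i\le n}$, the errors are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$ known.

**Definition 2.1 (Tame Function).** A function in $\mathcal F$ is *tame* if its graph is a subanalytic subset of $\mathbb R^{q+1}$. □

Concave functions that are analytic near $\Omega$ are tame. So are their finite minima and all concave splines. In particular, tame functions may have kinks, flat regions and Hessians of varying rank.

**Assumption 2.1.**

(i) The pairs $(X_i,Z_i)$ are i.i.d. with law $P$, and $Z$ has a density on $\Omega$ bounded away from zero and infinity.

(ii) $|X|\le1$ and $E\operatorname{Var}(X|Z)>0$.

(iii) The true function $f^*$ is tame. □

The regular efficiency bound is $\sigma^2/E\operatorname{Var}(X|Z)$. It is attained under smoothness conditions by the estimator of Robinson (1988).

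**Definition 2.2 (Honest Bound).** A statistic $L$ is an *honest lower bound* if $\Pr_{\beta,f}(L\le\beta\mid\mathcal D)\ge1-\alpha$ for every design, every $\beta$ and every $f\in\mathcal F$. Honest intervals are defined in the same way. □

Honesty involves all concave functions, tame or not. Upper bounds are obtained by replacing $(X,\beta)$ with $(-X,-\beta)$. For $b\ge0$ define
$$d_n(b)^2=\min_{f\in\mathcal F}\sum_{i=1}^n\{f^*(Z_i)+bX_i-f(Z_i)\}^2 .$$
The function $d_n$ is convex, vanishes at zero, and satisfies $d_n(b)\le b\sqrt n$. The next lemma is a special case of the results of Armstrong and Kolesár (2018).

**Lemma 2.1.** *Every honest $L$ satisfies* $\Pr_{\beta_0,f^*}(L>\beta_0-b\mid\mathcal D)\le\Phi(d_n(b)/\sigma-c_\alpha)$.

*Proof.* See Appendix B. □

## 3. The Efficiency Bound

Throughout, $s=q+5$.

**Definition 3.1 (Ordinary Point).** An interior point $z$ of $\Omega$ is *ordinary* if, near $z$, the function $f^*$ has Lipschitz derivatives of order $s-1$ and a Hessian of constant rank. We denote this rank by $r(z)$. □

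If $f^*$ is tame, almost every point is ordinary (Appendix A).

**Definition 3.2 (Information).** Let $T$ be the closure in $L^2(P)$ of the cone $\{\lambda(f-f^*):\lambda>0,\ f\in\mathcal F\}$. For each integer $r\ge0$ put
$$I_r=\inf_{v\in T}E\big[(X-v(Z))^2;\ r(Z)\le r\big].\qquad□$$

Thus $I_q$ is the tangent cone information. With $X$ replaced by $-X$, it is the quantity in Tripathi's question. Clearly $I_r\ge E[\operatorname{Var}(X|Z);\,r(Z)\le r]$. The projection has the following description.

**Lemma 3.1.** *Let* $\iota(p)=\inf_{\phi\in\mathcal F}E[(X-\phi(Z))^2\mid\nabla f^*(Z)=p]$. *Under Assumption 2.1,*
$$I_r=E\big[\iota(\nabla f^*(Z));\ r(Z)\le r\big].$$

*Proof.* See Appendix A. □

In words, one fits a separate concave function on each face of the graph of $f^*$. Related decompositions into convex pieces appear in martingale transport (De March and Touzi 2019).

A sample cannot exploit all of these faces. Near a face of rank $r$, the function $f^*$ stays within $b$ of a plane on a tube containing about $nb^{r/2}$ observations. Concavity restricts perturbations of size $b$ only if such tubes are occupied. The next theorem makes this exact.

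**Theorem 3.1.** *Let Assumption 2.1 hold and let $r\ge0$ be an integer. If $nb_n^{r/2}\to\infty$ and $nb_n^{(r+1)/2}\to0$, then*
$$\frac{d_n(b_n)^2}{nb_n^2}\ \overset{p}{\longrightarrow}\ I_r .$$

**Corollary 3.1 (Efficiency Bound).** *Under Assumption 2.1, for each $h>0$,*
$$h\sqrt{I_3}-o_p(1)\ \le\ d_n(h/\sqrt n)\ \le\ h\sqrt{I_4}+o_p(1).$$
*Consequently, honest bounds $L_n$ satisfy*
$$\limsup_n\ \Pr_{\beta_0,f^*}(L_n>\beta_0-h/\sqrt n)\le\Phi\big(h\sqrt{I_4}/\sigma-c_\alpha\big).\tag{3.1}$$

*Proofs.* See Appendix B. □

**Remark 3.1.** If $P(r(Z)=4)=0$, then $I_3=I_4$. In general, Theorem 3.1 shows that $d_n(h/\sqrt n)^2/h^2$ tends to $I_3$ when $h\to0$ slowly and to $I_4$ when $h\to\infty$ slowly. Rank four is therefore the transitional case. □

The high rank observations are also lost under unconditional coverage, provided that performance must be stable under small changes in the design. Let $\mathcal P_\nu$ be the set of laws $P'$ with $|dP'/dP-1|\le\nu$.

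**Theorem 3.2.** *Let Assumption 2.1 hold and fix $\nu\in(0,1)$. Suppose that*
$$\liminf_n\ \inf_{\beta\in\mathbb R,\ f\in\mathcal F,\ P'\in\mathcal P_\nu}\Pr_{\beta,f,P'}(L_n\le\beta)\ge1-\alpha .$$
*Then, for each $h>0$,*
$$\limsup_n\ \inf_{P'\in\mathcal P_\nu}\Pr_{\beta_0,f^*,P'}(L_n>\beta_0-h/\sqrt n)\le\Phi\big(h\sqrt{I_4}/\sigma-c_\alpha\big).$$

*Proof.* See Appendix E. □

## 4. The Attainability Theorem

A vector $(f_i)$ consists of the sample values of a concave function if and only if there are vectors $\xi_i$ with $f_j\le f_i+\xi_i\cdot(Z_j-Z_i)$ for all $i,j$ (Afriat 1967; Seijo and Sen 2011). At the truth, these inequalities have slack $D(Z_i,Z_j)$, where
$$D(z,y)=f^*(z)+\nabla f^*(z)\cdot(y-z)-f^*(y).$$

We estimate the slack, in the spirit of moment selection (Andrews and Soares 2010). The difficulty is that small slacks must be known to within $o(n^{-1/2})$, which is more accurately than $f^*$ can be estimated. This is possible because misjudging the direction of a face by an angle $\delta$ creates slack of order only $\delta^2$.

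For $n\ge10$ put
$$R=\frac1{\log n},\qquad\kappa=e^{-(\log n)^{1/3}},\qquad t=e^{-(\log n)^{2/3}},\qquad a=\frac1{\lceil n^{1/(2s+q)}\rceil}.$$
Divide $\Omega$ into cubes of side $a$, and set aside two pilot samples of $n_0=\lfloor n/\log n\rfloor$ observations each. A *fit* is the least squares regression of $Y$ on $X$ and on a separate polynomial of degree less than $s$ in each cube. Write $\Delta_uf(y)=f(y+u)-f(y)$.

**Step 1 (Screening).** Let $\tilde f$ be the piecewise polynomial part of the fit to the first pilot sample, extended by zero outside $\Omega$. A point $z$ *passes* if $\operatorname{dist}(z,\partial\Omega)\ge3R$ and, as $y$ ranges over the closed ball $B(z,2R)$,

(a) $|\Delta_u^s\tilde f(y)|\le t^s/\kappa$ whenever $|u|=t$;

(b) the matrix $\big(-t^{-2}\Delta_{te_k}\Delta_{te_l}\tilde f(y)\big)_{k,l}$ has a constant number of eigenvalues exceeding $\kappa$.

Let $W$ be the union of the cubes whose centers pass.

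**Step 2 (Slack).** Let $\hat f$ be the piecewise polynomial part of the fit to those observations of the second pilot sample that lie in $W$. Let $\hat H$ be $-\nabla^2\hat f$ with its eigenvalues below $\kappa$ replaced by zero. For $z,y\in W$ and $u=y-z$, put
$$\hat D(z,y)=\begin{cases}(1+\kappa)\displaystyle\int_0^1(1-\theta)\,u'\hat H(z+\theta u)u\,d\theta+\kappa n^{-1/2}|u|^2&\text{if }[z,y]\subset W,\\[2mm]\kappa+\big[\hat f(z)+\nabla\hat f(z)\cdot u-\hat f(y)\big]_+&\text{otherwise.}\end{cases}$$

**Step 3 (Projection).** Let $J$ index the non-pilot observations with $Z_i\in W$. Define $\hat d(b)$ by the quadratic program
$$\hat d(b)^2=\min_{v,\xi}\sum_{i\in J}(bX_i-v_i)^2\quad\text{subject to}\quad v_j\le v_i+\xi_i\cdot(Z_j-Z_i)+\hat D(Z_i,Z_j),\quad i,j\in J.\tag{4.1}$$
Choose a target power $\gamma\in(\alpha,1)$ and put $\tau=\sigma(c_\alpha+\Phi^{-1}(\gamma))$. Let $\hat b>0$ solve $\hat d(\hat b)=\tau$, and let $w=\hat bX-\hat v$ be the residual vector of (4.1) at $\hat b$.

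**Step 4 (Estimation).** Using $w$ as an instrument, set
$$\hat\beta=\frac{w\cdot Y}{w\cdot X},\qquad\hat L=\hat\beta-c_\alpha\frac{\sigma|w|}{w\cdot X}.$$
If $\hat b$ does not exist, set $\hat\beta=\hat L=-\infty$.

Our benchmark is $b_n^*=\inf\{b\ge0:d_n(b)\ge\tau\}$. By Lemma 2.1, no honest bound exceeds $\beta_0-b$ with conditional probability $\gamma$ when $b<b_n^*$, even if it is built with knowledge of $f^*$.

**Theorem 4.1 (Attainability Theorem).**

(i) *The bound $\hat L$ is honest for every $n\ge10$. This does not require Assumption 2.1.*

(ii) *Let Assumption 2.1 hold and let $I_4>0$. Then $b_n^*$ and $\hat L-\beta_0$ are $O_p(n^{-1/2})$, and for every $\eta>0$,*
$$\Pr_{\beta_0,f^*}\big(\hat L>\beta_0-(1+\eta)b_n^*\mid\mathcal D\big)\ge\gamma-o_p(1).$$

(iii) *If in addition $I_3=I_4$, then*
$$\sqrt n(\hat\beta-\beta_0)\Rightarrow N(0,\sigma^2/I_3),\qquad\sqrt n(\hat\beta-\hat L)\overset p\to c_\alpha\sigma/\sqrt{I_3}.$$
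*Hence $\hat L$ attains (3.1) for all $h>0$ simultaneously.*

*Proof.* See Appendices C and D. □

When $q\le3$ we have $I_3=I_4=I_q>0$. Part (iii), applied to $X$ or to $-X$, then answers Tripathi's question affirmatively under Assumption 2.1. One estimator works for all tame $f^*$. By his impossibility theorem, it is not regular when it improves on the regular bound.

Applying part (ii) to $X$ and $-X$ at level $\alpha/2$, and using (3.1) for the converse, gives the following.

**Corollary 4.1.** *Let Assumption 2.1 hold with $\operatorname{Var}(X|Z)>0$ almost surely. Honest intervals whose length at $f^*$ is $O_p(n^{-1/2})$ exist if and only if $P(r(Z)\le4)>0$.*

**Remark 4.1.** The pilot estimates affect precision but never coverage: part (i) holds for any nonnegative $\hat D$ computed from the pilot samples. The tuning sequences were chosen to make the proof simple, and we make no claim about their performance in small samples. □

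## 5. Efficiency Gains Under Concavity

To measure the gain, we record what smoothness alone delivers. Let $\mathcal H_A$ be the ball of radius $A$ in $C^2(\Omega)$. The following is a version, for this model, of the impossibility result in Armstrong and Kolesár (2021, Section 4.1).

**Lemma 5.1.** *Let Assumption 2.1(i)–(ii) hold and let $\|f^*\|_{C^2}<A$. If $L_n$ is honest over $\mathcal H_A$ in place of $\mathcal F$, and $b_n=o(n^{-4/(q+4)})$, then* $\limsup_n\Pr_{\beta_0,f^*}(L_n>\beta_0-b_n)\le\alpha$.

*Proof.* See Appendix E. □

**Example 5.1 (Concavity Improves the Rate).** Let $q\ge5$, and let the design satisfy Assumption 2.1. Suppose that $f^*$ is an analytic concave function of at most three linear indices, although the econometrician does not know this. Assuming bounded second derivatives, honest inference cannot be faster than $n^{-4/(q+4)}$, which is $n^{-1/6}$ when $q=20$. Assuming only concavity, $\hat L$ converges at rate $n^{-1/2}$, with asymptotic variance no larger than the regular bound. The same conclusion about $\hat L$ holds for the activity model of Example 2.1. □

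**Example 5.2 (Concavity Improves the Constant).** Let $Z$ be uniform and $f^*$ affine. Let $X=(Z^{(1)}-\frac12)^2+V$, where $Z^{(1)}$ is the first coordinate of $Z$, and $V$ is bounded, independent of $Z$, and has mean zero and variance $\omega^2>0$.

Averaging a concave function over the other coordinates and symmetrizing it about $\frac12$ gives a nonincreasing function of $|Z^{(1)}-\frac12|$. Every concave function therefore has nonpositive covariance with $X$, and the projection of $X$ onto $T$ is constant. Thus $I_3=I_4=\omega^2+1/180$, against the regular information $\omega^2$.

The honest lower bound is asymptotically as precise as if $f^*$ were known to be affine, and the relative gain is unbounded as $\omega\to0$. For the upper bound the information remains $\omega^2$. □

**Example 5.3 (Homogeneity).** In Example 2.2 the faces are rays. With at most four inputs, the procedure attains the bound obtained by projecting $X$ onto functions that are concave along each ray, without being told about homogeneity. With five inputs it still converges at rate $n^{-1/2}$. With six or more, no procedure that is honest over $\mathcal F$ does. □

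## 6. Conclusion

Concavity is worthless to a regular estimator, but it can improve both the constant and the rate of honest inference. For tame functions, the tangent cone bound is the correct bound where the Hessian has rank at most three. Where the rank is five or more, even the regular bound is too optimistic. An explicit constant at rank four, and extensions to other shape restrictions and unknown error distributions, remain open.

## Appendix A. Faces and Tangent Cones

Call globally subanalytic sets and functions *definable*. They include semialgebraic sets and compact subanalytic sets. We use the following facts (van den Dries and Miller 1996).

- **(T1)** Anything described by a first order formula in definable objects is definable.
- **(T2)** For each $k$, a definable set is a finite disjoint union of definable $C^k$ submanifolds, which can be chosen so that a given definable function is $C^k$ on each. For nonempty definable $S$, $\dim(\bar S\setminus S)<\dim S$. If all nonempty fibers of a definable map have dimension $d$, the dimension of its domain is $d$ plus that of its image.
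- **(T3)** If $\psi:(0,1)\to(0,\infty)$ is definable, then $\delta^\Lambda\le\psi(\delta)\le\delta^{-\Lambda}$ for some $\Lambda$ and all small $\delta$.

Let $U$ be the set of ordinary points, and let $U_k$, $U_{\le k}$, $U_{>k}$ be its parts of the indicated ranks. These sets are open and definable. Applying (T2) to $f^*$ and then to the rank of its Hessian shows that $U$ has full measure.

On $U$ write $g=\nabla f^*$ and $H=-\nabla^2f^*$. Let $N_z=\ker H(z)$, and let $Q_z$ be the orthogonal projection onto $N_z^\perp$. Let $\ell_z$ be the tangent plane at $z$, so that $D(z,\cdot)=\ell_z-f^*\ge0$. Constants $c,C,\Lambda$ may change from line to line. We often use
$$P(|Q_z(Z-z)|\le\delta)\le C\delta^{r(z)}.$$

**Lemma A.1.** *If $z,y\in U$, then $D(z,y)=0$ if and only if $g(y)=g(z)$, and in that case $N_y=N_z$. For each compact $K\subset U$ there are $c,C,\rho>0$ such that, for $z\in K$, we have $B(z,\rho)\subset U$ and*
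$$D(z,y)\ge c|Q_z(y-z)|^2\qquad(y\in\Omega),\tag{A.1}$$
$$D(z,y)\le C|Q_z(y-z)|^2,\quad c|Q_z(y-z)|\le|g(y)-g(z)|\le C|Q_z(y-z)|\qquad(|y-z|\le\rho),\tag{A.2}$$
$$D(z,y)\ge c|g(y)-g(z)|^2\qquad(y\in K).\tag{A.3}$$

*Proof.* Both $D(z,y)=0$ and $g(y)=g(z)$ are equivalent to $\ell_y=\ell_z$. So the convex face $\{D(z,\cdot)=0\}$ coincides near $z$ with a level set of $g$. By the constant rank theorem, this level set is a manifold with tangent space $N_z$. The face therefore has affine hull $z+N_z$ and contains $z$ in its relative interior. This proves the first statement.

Take $\rho\le1$ so small that the closed $2\rho$-neighborhood of $K$ lies in $U$. The face is both closed and open in $(z+N_z)\cap B(z,2\rho)$, so it contains this set. For $|y-z|\le\rho$, put $u=Q_z(y-z)$ and $y_0=y-u$. Then $\ell_{y_0}=\ell_z$. If $\rho$ is small, uniform continuity gives $c|u|^2\le u'Hu\le C|u|^2$ along $[y_0,y]$. Taylor's formula at $y_0$ now gives (A.2), and also (A.1) for $|y-z|\le\rho$.

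For general $y$, convexity gives $D(z,y)\ge D(z,z+\theta(y-z))/\theta$ with $\theta=\rho/\sqrt q$. This completes (A.1).

Finally, for $y\in K$ and $|u|\le\rho$,
$$0\le D(z,y+u)\le D(z,y)+(g(z)-g(y))\cdot u+C|u|^2.$$
Taking $u$ to be a small fixed multiple of $g(y)-g(z)$ gives (A.3). □

In particular, $D$ is bounded away from zero between two compact subsets of $U$ that have no gradient, or no rank, in common.

*Proof of Lemma 3.1.* By Lemma A.1, $r(Z)$ is a function of $g(Z)$. Given $g(Z)=p$, the function $f^*$ coincides with a plane, so $\lambda(f-f^*)$ coincides with an element of $\mathcal F$. This proves "$\ge$".

Conversely, let $\phi_1,\phi_2,\dots$ be uniformly dense in $\mathcal F$ and let $\eta>0$. By dominated convergence there is a finite Borel partition $A_1,\dots,A_m$ of $\mathbb R^q$ such that
$$\sum_kE[(X-\phi_k(Z))^2;\ g(Z)\in A_k,\ r(Z)\le r]\le E[\iota(g(Z));\ r(Z)\le r]+\eta.$$
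Let $M=\max_{k\le m}\sup|\phi_k|$. Take compact sets $K_k\subset U_{\le r}\cap g^{-1}(A_k)$, and put
$$f=\min\Big\{f^*+bM,\ \min_k\inf_{z\in K_k}(\ell_z+b\phi_k)\Big\}\in\mathcal F.$$
For small $b$, the function $v=(f-f^*)/b$ equals $\phi_k$ on $K_k$, and $|v|\le M$ everywhere. Let the $K_k$ exhaust their sets in measure, and then let $\eta\to0$. □

**Lemma A.2.** *There is an open set $O\subset U$ of full measure with the following property. For each compact $K\subset O$ there are $c_K>0$ and a compact $K'\subset U$ such that $z,y\in K$ and $D(z,y)\le c_K$ imply $[z,y]\subset K'$.*

*Proof.* The set $G_k=g(U_k)$, if nonempty, is definable of dimension $k$. By (T2), it is an embedded $k$-dimensional $C^s$ manifold near each of its points outside a definable subset of dimension less than $k$. The fibers of $g$ on $U_k$ have dimension $q-k$, so the preimage of that subset has dimension less than $q$. Let $O$ be $U$ minus the closures of these preimages. By compactness, it suffices to show that $[z,y]\subset U$ whenever $z,y\in O$ and $D(z,y)=0$.

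For such points let $p=g(z)=g(y)$, $N=N_z=N_y$ and $k=r(z)$. Use coordinates $(x_1,x_2)\in N^\perp\times N$. The tangent space of $G_k$ at $p$ is $N^\perp$, so near $p$ the set $G_k$ is a $C^s$ graph $\{(\pi,\chi(\pi))\}$.

The map $x\mapsto(g_1(x),x_2)$ is a local $C^{s-2,1}$ diffeomorphism at $z$ and at $y$. Let $\zeta(\pi,u)$ and $\zeta'(\pi,u)$ be the respective local preimages of $(\pi,z_2+u)$ and $(\pi,y_2+u)$. Both points have gradient $(\pi,\chi(\pi))$. For fixed $\theta\in[0,1]$, this vector is therefore a supergradient of $f^*$ at $\Psi(\pi,u)=(1-\theta)\zeta+\theta\zeta'$.

Now $\Psi_2=(1-\theta)z_2+\theta y_2+u$, and at $(p_1,0)$,
$$\partial\Psi_1/\partial\pi=-(1-\theta)H_{11}(z)^{-1}-\theta H_{11}(y)^{-1},$$
which is negative definite. So $\Psi$ is a local $C^{s-2,1}$ diffeomorphism onto a neighborhood of $(1-\theta)z+\theta y$. On that neighborhood $f^*$ has a $C^{s-2,1}$ selection of supergradients whose derivative has rank $k$. A continuous selection of supergradients is the gradient, so the point is ordinary. □

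## Appendix B. Proof of the Efficiency Bound

*Proof of Lemma 2.1.* Let $f$ attain $d_n(b)$. Under $(\beta_0-b,f)$, the event $\{L>\beta_0-b\}$ has conditional probability at most $\alpha$. The mean vectors under $(\beta_0-b,f)$ and $(\beta_0,f^*)$ are at distance $d_n(b)$. Apply the Neyman–Pearson lemma. □

For $b=b_n$, let $\mathcal V=\{(f-f^*)/b:f\in\mathcal F\}$ and $\mathcal V_M=\{v\in\mathcal V:\sup_\Omega|v|\le M\}$. Let $J_n\subset\{1,\dots,n\}$ be nonrandom with $n-o(n)$ elements. Put
$$S=\frac{d_n(b)^2}{nb^2},\qquad S_K=\min_{v\in\mathcal V}\frac1n\sum_{i\in J_n,\ Z_i\in K}(X_i-v(Z_i))^2.$$
Define $S_{K,M}$ as the corresponding infimum over $\mathcal V_M$. Then $S_K\le S$ and $S_K\le S_{K,M}$. The key step is that both inequalities are nearly equalities.

**Lemma B.1.** *Suppose that $\liminf nb^{r/2}>0$ and $nb^{(r+1)/2}\to0$. By a suitable choice of $M\ge1$ and of a compact set $K\subset O\cap U_{\le r}$, the three quantities*
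$$M^2P(Z\in U_{\le r}\setminus K),\qquad\limsup_nE(S_{K,M}-S_K),\qquad\limsup_nE(S-S_K)$$
*can be made arbitrarily small simultaneously.*

*Proof.* Fix $\eta>0$. Choose compact sets $K_0\subset\operatorname{int}K_1\subset K_1\subset O\cap U_{\le r}$ with $P(Z\in U_{\le r}\setminus K_0)\le\eta$. Take the constants of Lemma A.1 for $K_1$, reducing $\rho$ so that $B(z,\rho)\subset K_1$ for $z\in K_0$.

The set $K\supset K_1$ will be chosen in Step 3, and no constant in Steps 1 and 2 depends on it. In Steps 1–3, indices range over $J_n$.

Let $v=(f-f^*)/b$ attain $S_K$. Comparison with $v=0$ gives $\sum_{Z_i\in K}v(Z_i)^2\le4n$. Call $j$ *large* if $Z_j\in K$ and $|v(Z_j)|>A$. At most $4n/A^2$ indices are large.

*Step 1: most points are surrounded.* Fix $\lambda\ge1$, and take $n$ so large that $\lambda b\le1$. For $z\in K_0\cap U_k$, choose measurably an orthonormal basis $e_1,\dots,e_q$ whose first $k$ vectors span $N_z^\perp$. Put $\rho_l=\rho\sqrt{\lambda b/q}$ for $l\le k$ and $\rho_l=\rho/\sqrt q$ for $l>k$.

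The *box* at $z$ is $\{z+\sum_l\theta_l\rho_le_l:|\theta_l|\le1\}$. Its $2^q$ *corners* are the components of the subset on which all $|\theta_l|\ge\frac12$. Call $i$ *good* if $Z_i\in K_0$, $i$ is not large, and each corner of the box at $Z_i$ contains a sample point whose index is not large.

Fix $k\le r$ and let $\mu=n(\lambda b)^{k/2}$. By taking $\lambda$ large we can make $\liminf_n\mu$ as large as we wish. Given $Z_i\in K_0\cap U_k$, the number of other points in a corner is binomial with mean at least $c\mu$. By Chebyshev's inequality, the probability that some corner has fewer than $c\mu/2$ points is at most $C/\mu$.

Let $m_j$ count the $i\ne j$ for which $Z_i\in K_0\cap U_k$ and $Z_j$ lies in the box at $Z_i$. For such $i$, we have $Z_j\in K_1\cap U_k$, and two applications of (A.2) give $|Q_{Z_j}(Z_i-Z_j)|\le C\sqrt{\lambda b}$. Hence $Em_j^2\le C\mu^2$. The number of $i$ having a corner with at least $c\mu/2$ points, all of them large, is at most
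$$\frac2{c\mu}\sum_{j\text{ large}}m_j\le\frac2{c\mu}\Big(\frac{4n}{A^2}\Big)^{1/2}\Big(\sum_jm_j^2\Big)^{1/2}.$$
The expectation of this bound is at most $Cn/A$. The constants do not depend on $\lambda$ or $A$. We may therefore fix $\lambda$ and $A$ so that, for large $n$, the expected number of indices with $Z_i\in K_0$ that are not good is at most $\eta n$.

*Step 2: planes at good points.* Let $i$ be good and $z=Z_i$. Let $\ell^i\ge f$ be a supporting plane of $f$ at $z$, and write $\ell^i(y)-\ell_z(y)=bv(z)+\xi\cdot(y-z)$. At a non-large sample point $y$ in the box, (A.2) gives
$$\ell^i(y)-\ell_z(y)\ge bv(y)-D(z,y)\ge-(A+C\lambda)b.$$
Choosing the corner whose signs are opposite to those of $\xi$ yields $\sum_l\rho_l|\xi\cdot e_l|\le2(2A+C\lambda)b$. Thus $|Q_z\xi|\le C'\sqrt b$ and $|\xi-Q_z\xi|\le C'b$. By (A.1), completing the square gives
$$\ell^i-f^*\ge\tfrac12D(Z_i,\cdot)-Mb\quad\text{on all of }\Omega.\tag{B.1}$$
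Here $M\ge1$ depends only on $A$, $\lambda$, $\rho$ and $K_1$.

*Step 3: a bounded fit.* Choose $K$ so that $M^2P(Z\in U_{\le r}\setminus K)\le\eta$. Put
$$\bar f=\min\{f^*+b,\ \min_{i\text{ good}}\ell^i\},\qquad\bar v=(\bar f-f^*)/b.$$
By (B.1), $\bar v\in\mathcal V_M$. Also $\min(v,1)\le\bar v\le1$, with equality on the left at good points. Since $|X_i|\le1$, replacing $v$ by $\bar v$ does not increase the squared residual at a good point, and increases it by at most 4 elsewhere. Hence $\limsup E(S_{K,M}-S_K)\le8\eta$.

*Step 4: interpolation at high rank.* Choose a compact $K_2\subset U_{>r}$ with $M^2P(Z\in U_{>r}\setminus K_2)\le\eta$, and put
$$f^\dagger=\min\Big\{\bar f,\ \min_{j:Z_j\in K_2}(\ell_{Z_j}+bX_j)\Big\}\in\mathcal F.$$
Then $|f^\dagger-f^*|\le Mb$. The function $D$ is bounded away from zero on $K\times K_2$ and on $K_2\times K$. So for large $n$ we have $f^\dagger=\bar f$ on $K$ and, by (B.1), $\bar f=f^*+b$ on $K_2$.

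For $Z_j\in K_2$, it follows that $f^\dagger(Z_j)=f^*(Z_j)+bX_j$ unless $D(Z_i,Z_j)\le2b$ for another $Z_i\in K_2$. By (A.1), this exception has probability at most $Cnb^{(r+1)/2}\to0$.

The exceptional points, the points outside $K\cup K_2$, and the indices outside $J_n$ each have normalized squared residual at most $4M^2$. Therefore $\limsup E(S-S_K)\le16\eta$. □

**Lemma B.2.** *Let $K\subset U_{\le r}$ be compact, $b\to0$ and $nb^{r/2}\to\infty$. Then*
$$S_{K,M}=\inf_{v\in\mathcal V_M}E[(X-v(Z))^2;\ Z\in K]+o_p(1).$$

*Proof.* For $z\in K$ put $\|u\|_z=|Q_zu|/\sqrt b+|u|$. On $U$ define the metric $m(z,y)=|g(y)-g(z)|/\sqrt b+|y-z|$. By (A.2), $m(z,z+u)\asymp\|u\|_z$ for $|u|\le\rho$.

For $v=(f-f^*)/b\in\mathcal V_M$, the function
$$\phi(u)=v(z+u)-D(z,z+u)/b=(f-\ell_z)(z+u)/b$$
is concave, and it is bounded by $M+C$ on $\{\|u\|_z\le\rho\}$. On this ball, therefore, $|\phi(u)-\phi(0)|\le2(M+C)\|u\|_z/\rho$. Since $D(z,z+u)/b\le C\|u\|_z^2$, we obtain $|v(y)-v(z)|\le C_M\,m(z,y)$ whenever $z\in K$ and $m(z,y)\le c$.

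An $m$-ball of small radius $\delta$ centered in $K$ has volume at least $c\delta^qb^{r/2}$. So $K$ has a $\delta$-net in the metric $m$ with $O(b^{-r/2})=o(n)$ points. Discretizing the values of $v$ on this net shows that, at any fixed accuracy, $\mathcal V_M$ has a uniform net on $K$ with $e^{o(n)}$ elements. Hoeffding's inequality and a union bound finish the proof. □

*Proof of Theorem 3.1.* Take $K$ and $M$ from Lemma B.1. A fixed $v=\lambda(f-f^*)$ belongs to $\mathcal V$ once $b\lambda\le1$. The law of large numbers therefore gives $S_K\le I_r+o_p(1)$. Since $\mathcal V_M\subset T$, Lemma B.2 gives
$$S_{K,M}\ge I_r-4M^2P(Z\in U_{\le r}\setminus K)-o_p(1).$$
Lemma B.1 and Markov's inequality now show that $S\to I_r$ in probability. □

*Proof of Corollary 3.1.* By convexity, $d_n(b)/b$ is nondecreasing. Apply Theorem 3.1 with $(r,b_n)=(3,n^{-0.6})$ and with $(r,b_n)=(4,n^{-0.45})$. Then use Lemma 2.1. □

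## Appendix C. The Pilot Estimates

We abbreviate "with probability tending to one" to w.p.a.1. For all $\Lambda,c>0$,
$$\kappa=o(R^\Lambda),\qquad t=o(\kappa^\Lambda),\qquad n^{-c}=o(t^\Lambda).$$

**Lemma C.1.** *Let $W'$ be a union of cubes, independent of a pilot sample, whose volume tends to one in probability. Suppose that w.p.a.1, on each of its cubes, $f^*$ is uniformly within $\delta_n$ of a polynomial of degree less than $s$. Then the fit on $W'$ estimates $f^*$ with uniform error $O_p(\delta_n+a^s\log n)$ on $W'$.*

*Proof.* Let $\Pi$ be the sample projection onto the piecewise polynomials. The quantity $n_0a^q$ exceeds a positive power of $n$. By Bernstein's inequality, w.p.a.1 the Gram matrices of the rescaled monomials are comparable to $n_0a^q$ times the identity on all cubes. Hence $\Pi$ is bounded in the supremum norm, and the Gaussian maximal inequality gives
$$\sup|\Pi\varepsilon|=O_p\big(\sqrt{\log n/(n_0a^q)}\big)=O_p(a^s\log n).$$

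Put $V=X-E(X|Z)$ and $\tilde X=(1-\Pi)X$. Then
$$|\tilde X|^2\ge|V|^2-|\Pi V|^2+2V\cdot(1-\Pi)E(X|Z).$$
Conditioning on the $Z_i$ shows that the last two terms are $O_p(a^{-q})$ and $O_p(\sqrt{n_0})$. By Assumption 2.1(ii), $|\tilde X|^2\ge cn_0$ w.p.a.1.

The fitted coefficient $\tilde\beta$ therefore satisfies
$$\tilde\beta-\beta_0=\tilde X\cdot\{(1-\Pi)f^*+\varepsilon\}/|\tilde X|^2=O_p(\delta_n+n_0^{-1/2}).$$
The fitted function is $\Pi f^*+\Pi\varepsilon-(\tilde\beta-\beta_0)\Pi X$, and the result follows. □

Let $\Sigma=\Omega\setminus U$. Let $\Sigma_1\subset\Sigma$ consist of $\partial\Omega$ and the points near which $f^*$ is not $C^{s-1,1}$. By (T1) and (T3), for small $\delta$:

- at distance at least $\delta$ from $\Sigma_1$, the derivatives of $f^*$ of order at most $s$ are essentially bounded by $\delta^{-\Lambda}$;
- at distance at least $\delta$ from $\Sigma$, the nonzero eigenvalues of $H$ are at least $\delta^\Lambda$.

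The same facts, applied to the inverse modulus of continuity, show that $f^*$ is Hölder continuous.

**Lemma C.2.** *W.p.a.1,* $\{\operatorname{dist}(\cdot,\Sigma)\ge5R\}\subset W\subset\{\operatorname{dist}(\cdot,\Sigma)\ge R/2\}$.

*Proof.* By Lemma C.1 with $W'=\Omega$, we have $\sup|\tilde f-f^*|\le n^{-c}$ w.p.a.1, for some $c>0$. We work on this event. At distance at least $R/4$ from $\Sigma_1$, the matrix in condition (b) equals $H+O(tR^{-\Lambda}+n^{-c}t^{-2})=H+o(\kappa)$.

Suppose that $\operatorname{dist}(z,\Sigma)\ge4R$. On $B(z,2R)$ we have $|\Delta_u^s\tilde f|\le C(t^sR^{-\Lambda}+n^{-c})\le t^s/\kappa$. The rank is constant there, and the nonzero eigenvalues exceed $R^\Lambda$. So $z$ passes.

Now suppose that $\operatorname{dist}(z,\partial\Omega)\ge3R$ and that $|y-z|\le R$ for some $y\in\Sigma$. We show that $z$ fails. Since $a=o(R)$, this will prove the lemma.

*Case 1: some $y_1\in\Sigma_1$ lies within $R/2$ of $y$.* If $B$ is a small ball about an interior point of $\Omega$ that belongs to $\Sigma_1$, then
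$$\theta^{-s}\sup_{x\in B,\ |u|=\theta}|\Delta_u^sf^*(x)|\to\infty\quad\text{as }\theta\to0.$$
Otherwise all directional derivatives of order $s$ would be bounded on $B$ in the distributional sense, and $f^*$ would be $C^{s-1,1}$ there.

Apply this to a finite $\delta/2$-net of the points of $\Sigma_1$ at distance at least $3\delta$ from $\partial\Omega$. We obtain $\theta_0(\delta)>0$ such that, for every $\theta<\theta_0(\delta)$, each such point is within $\delta$ of some $x$ with $\sup_{|u|=\theta}|\Delta_u^sf^*(x)|\ge2\theta^s/\delta$. The largest admissible $\theta_0(\delta)\le\delta/s$ is definable, hence at least $\delta^\Lambda$. We may therefore take $\delta=\kappa$ and $\theta=t$, and condition (a) fails.

*Case 2: $\operatorname{dist}(y,\Sigma_1)>R/2$.* Rank is lower semicontinuous. So each point of $\Sigma\setminus\Sigma_1$ at which $H$ has rank $k$ is a limit of points of larger rank. Finite nets again show that every such point is within $\delta$ of a point where the $(k+1)$th largest eigenvalue of $H$ is at least some $\psi(\delta)>0$. By (T3) we may take $\psi(\delta)=\delta^\Lambda$.

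With $\delta=R/4$, this gives $y'\in B(y,R/4)$ at which the count in (b) exceeds the count at $y$. So condition (b) fails. □

**Lemma C.3.** *W.p.a.1, $D\le\hat D$ on $W\times W$. For each compact $K\subset O$ there is $C_K$ such that, w.p.a.1, $K\subset W$ and*
$$\hat D(z,y)\le(1+C_K\kappa)D(z,y)+2\kappa n^{-1/2}|y-z|^2\qquad(z,y\in K).$$

*Proof.* By Lemma C.2, Taylor polynomials approximate $f^*$ on the cubes of $W$ to within $Ca^sR^{-\Lambda}$. Apply Lemma C.1 and the equivalence of norms on polynomials. The errors of $\hat f$, $\nabla\hat f$ and $\nabla^2\hat f$ are then uniformly $O_p(a^{s-2}R^{-\Lambda})$ on $W$. Since
$$\frac{s-2}{2s+q}=\frac{q+3}{3q+10}>0.3,$$
these errors are at most $n^{-0.3}$ w.p.a.1.

On $W$ the nonzero eigenvalues of $H$ exceed $2\kappa$. By Weyl's inequality, thresholding removes only eigenvalues of size $O(n^{-0.3})$. So $\|\hat H-H\|_F\le Cn^{-0.3}$ in the Frobenius norm.

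Both spectra lie in $\{0\}\cup[\kappa,\infty)$, where the square root is Lipschitz with constant $\kappa^{-1/2}$. Expanding in the two eigenbases gives $\|\hat H^{1/2}-H^{1/2}\|_F\le\kappa^{-1/2}\|\hat H-H\|_F$. Hence, for all $u$,
$$u'Hu\le(1+\kappa)u'\hat Hu+C\kappa^{-2}n^{-0.6}|u|^2,$$
and the same holds with $H$ and $\hat H$ exchanged. The last coefficient is $o(\kappa n^{-1/2})$.

If $[z,y]\subset W$, Taylor's formula with integral remainder now gives
$$D\le\hat D\le(1+\kappa)^2D+2\kappa n^{-1/2}|y-z|^2.$$
For other pairs in $W$, we have $D\le\hat D\le D+2\kappa$.

Finally, take $K'$ and $c_K$ from Lemma A.2. W.p.a.1, $K\cup K'\subset W$. A pair in $K$ whose segment leaves $W$ then has $D>c_K$, and so $\hat D\le(1+2\kappa/c_K)D$. □

## Appendix D. Proof of the Attainability Theorem

*Part (i).* Let $\hat{\mathcal V}$ be the set of feasible $v$ in (4.1). It is a closed polyhedron that contains $0$ and is stable under addition of concave functions. The projection inequality reads
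$$w\cdot(v-\hat v)\le0\qquad(v\in\hat{\mathcal V}).\tag{D.1}$$
Taking $v=\hat v+f$ gives $w\cdot f\le0$ for all $f\in\mathcal F$. Taking $v=0$ gives $\hat b\,w\cdot X\ge|w|^2=\tau^2>0$.

Under $(\beta,f)$,
$$\hat L-\beta=\frac{w\cdot f+w\cdot\varepsilon-c_\alpha\sigma\tau}{w\cdot X}.\tag{D.2}$$
Given the design and the pilot samples, $w\cdot\varepsilon\sim N(0,\sigma^2\tau^2)$. This proves honesty.

*Part (ii).* If $h_n\to\infty$ and $h_n\le\log n$, Theorem 3.1 gives $d_n(h_n/\sqrt n)/h_n\to\sqrt{I_4}>0$ in probability. So $\sqrt nb_n^*\le h_n$ w.p.a.1. As this holds for every such sequence, $\sqrt nb_n^*=O_p(1)$.

We work on the event $D\le\hat D$. There, Afriat's inequalities show that $f-f^*\in\hat{\mathcal V}$ for every $f\in\mathcal F$. Hence $\hat d\le d_n$. Taking $v=-f^*$ in (D.1) also gives
$$w\cdot(f^*+\hat bX)\ge\tau^2.\tag{D.3}$$
By (D.2) and (D.3), the event $\{\hat L>\beta_0-\hat b\}$ has probability at least $\Phi(\tau/\sigma-c_\alpha)=\gamma$, given the design and the pilot samples. Also $|w\cdot f^*|\le\hat b\,w\cdot X$ and $1/(w\cdot X)\le\hat b/\tau^2$, so $\hat L-\beta_0=O_p(\hat b)$. It remains to prove that $\hat b/b_n^*\to1$ in probability.

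Fix $h>0$ and put $b=h/\sqrt n$. Take $K$ from Lemma B.1, with $r=4$ and with $J_n$ the set of non-pilot indices. Let $v\in\hat{\mathcal V}$. By Lemma C.3, w.p.a.1 the values
$$v_i+(1+C_K\kappa)f^*(Z_i)-2\kappa n^{-1/2}|Z_i|^2\qquad(i\in J_n,\ Z_i\in K)$$
satisfy Afriat's inequalities. They are therefore the values of some $f\in\mathcal F$. Using $f/(1+C_K\kappa)$ as a competitor in $S_K$ gives
$$h\sqrt{S_K}\le\hat d(b)+(C_Kh+2q)\kappa.$$
Since $d_n(b)=h\sqrt S$, we obtain
$$0\le d_n(b)-\hat d(b)\le h\sqrt{S-S_K}+o(1).$$
By Lemma B.1, $d_n(h/\sqrt n)-\hat d(h/\sqrt n)\to0$ in probability. Both terms are 1-Lipschitz in $h$, so the convergence is uniform for bounded $h$.

By convexity, $d_n((1+\eta)b_n^*)\ge(1+\eta)\tau$. Therefore, w.p.a.1, $\hat b$ exists and $b_n^*\le\hat b\le(1+\eta)b_n^*$.

*Part (iii).* Let $h_0=\tau/\sqrt{I_3}$. Corollary 3.1 and part (ii) give $\sqrt n\,\hat b\to h_0$ in probability. Put $A_n=w\cdot f^*/\tau\le0$ and $B_n=w\cdot X/(\tau\sqrt n)\in(0,1]$. By (D.3),
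$$A_n+h_0B_n\ge\tau-o_p(1).$$
Since $w\cdot f\le0$ on $\mathcal F$, we have $w\cdot(f^*+bX)/\tau\le d_n(b)$ for every $b\ge0$. In particular,
$$A_n+2h_0B_n\le d_n(2h_0/\sqrt n)=2\tau+o_p(1).$$
These inequalities force $A_n\to0$ and $B_n\to\sqrt{I_3}$ in probability. Finally,
$$\sqrt n(\hat\beta-\beta_0)=\frac{A_n+w\cdot\varepsilon/\tau}{B_n},\qquad\sqrt n(\hat\beta-\hat L)=\frac{c_\alpha\sigma}{B_n},$$
and $w\cdot\varepsilon/\tau$ is conditionally $N(0,\sigma^2)$. □

## Appendix E. Proofs of Theorem 3.2 and Lemma 5.1

*Proof of Theorem 3.2.* We perturb the design and the regression function with common random signs, as in Robins et al. (2009).

Put $b=h/\sqrt n$ and $\nu'=\nu/3$, and fix $\eta\in(0,1)$. Choose $v_0=\lambda(f_1-f^*)$, with $f_1\in\mathcal F$, such that $E[(X-v_0)^2;\,r(Z)\le4]\le I_4+\eta$. Let $M=\max(1/\nu',\sup|v_0|)$. Choose compact sets $K\subset U_{\le4}$ and $K_2\subset U_{>4}$ with $M^2P(Z\notin K\cup K_2)\le\eta$.

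*Cells.* Cover $\mathbb R^q$ by a grid of side $\delta=\sqrt b\log^2n$, and remove a margin of width $\sqrt b\log n$ from each grid cube. Averaging over translations shows that the grid can be placed so that $g(Z)$ lies in a margin with probability $o(1)$. Let $C_j$ be the set of points of $K_2$ whose gradient lies in the $j$th reduced cube.

By (A.3), $D\ge cb\log^2n$ between distinct cells. Covering $K_2$ by finitely many balls of diameter $\rho$ and using (A.2) gives
$$n\max_jP(Z\in C_j)\le Cn\delta^5\to0.\tag{E.1}$$

*Hypotheses.* For independent uniform signs $\omega_j$, define
$$f_\omega=\min\Big\{f^*+Mb,\ \inf_{z\in K}[(1-b\lambda)\ell_z+b\lambda f_1],\ \min_j\inf_{z\in C_j}[\ell_z+b\omega_j/\nu']\Big\}.$$
For large $n$ we have $f_\omega\in\mathcal F$. The function $v_\omega=(f_\omega-f^*)/b$ is bounded by $M$, equals $v_0$ on $K$, and equals $\omega_j/\nu'$ on $C_j$.

Let the measure $\mu_\omega$ have $P$-density $1+\nu'\omega_jx$ when $z\in C_j$, and density 1 elsewhere. Its normalization belongs to $\mathcal P_\nu$. Its total mass has mean one and, by (E.1), variance tending to zero.

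Draw the design from a Poisson process with intensity $(1+\eta)n\mu_\omega$. Generate the responses from $(\beta_0-b,f_\omega)$ under $H_0$, and from $(\beta_0,f^*)$ under $H_1$. If there are at least $n$ points, which happens w.p.a.1, compute $L_n$ from $n$ of them chosen at random, and reject $H_0$ if $L_n>\beta_0-b$. This test has size at most $\alpha+o(1)$. Its power is at least the infimum in the theorem, minus $o(1)$.

*Comparison.* The design has the same law under both hypotheses, so we condition on it. The residuals $Y_i-(\beta_0-b)X_i-f^*(Z_i)$ are Gaussian with means $bX_i$ under $H_1$. Under $H_0$, given $\omega$, their means are $bv_\omega(Z_i)$. We alter $H_0$ in two steps.

First, consider the points that are neither in $K$ nor alone in a cell. By (E.1), their expected number is at most $n(2\eta/M^2+o(1))$. Changing their means to $bX_i$ moves each by at most $2Mb$. This costs at most $3h\sqrt\eta/\sigma+o(1)$ in total variation.

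Second, the signs remain independent given the design. If $C_j$ contains the single point $(x,z)$, the posterior of $\omega_j$ is proportional to
$$(1+\nu'\omega_jx)\exp\{-(1+\eta)n\nu'\omega_jE[X;\,Z\in C_j]\}.$$
By (E.1), its mean is $\nu'x+o(1)$, uniformly in $j$. So $G=b(\omega_j/\nu'-x)$ is $O(b)$ and has mean $o(b)$. With $G'$ an independent copy, the $\chi^2$ divergence of this residual from $N(bx,\sigma^2)$ is $E\exp(GG'/\sigma^2)-1=o(1/n)$. Replacing all such residuals by their $H_1$ versions therefore costs $o(1)$ in total variation.

The two hypotheses now differ only by a Gaussian shift at the points of $K$. Its squared length is at most $d^2+o_p(1)$, where $d^2=(1+\eta)h^2(I_4+\eta)$. The Neyman–Pearson lemma and the concavity of $p\mapsto\Phi(d/\sigma+\Phi^{-1}(p))$ bound the limiting power, for small $\eta$, by
$$\Phi\big(d/\sigma+\Phi^{-1}(\alpha+3h\sqrt\eta/\sigma)\big).$$
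Let $\eta\to0$. □

*Proof of Lemma 5.1.* Write $b=b_n$, which we may take to be positive. Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$. Call $Z_i$ *isolated* if no other sample point lies within $2\lambda\sqrt b$ of it. For a large fixed $\lambda$ and large $n$, the function
$$f=f^*+b\sum_{i\text{ isolated}}X_i\,\psi\Big(\frac{\cdot-Z_i}{\lambda\sqrt b}\Big)$$
belongs to $\mathcal H_A$. It equals $f^*+bX$ at isolated points and $f^*$ at the other sample points. Hence
$$E|f^*+bX-f|^2\le Cn^2b^{2+q/2}\to0.$$
Conclude as in Lemma 2.1. □
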